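\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\QL}{\mathrm{Q}L}
\newcommand{\QC}{\mathrm{Q}(\mathcal{C})}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\res}{{\restriction}}

\title{Analytic rules and quantified modal logic:\\ a dichotomy for constant domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analytic inductive modal axiom and its geometric labelled rule generate the same propositional logic, but in the presence of quantifiers the rule can be stronger. We prove that, over constant domains, such a gap can never be closed by finitely many axioms. Let $L$ be a canonical modal logic whose frames are closed under unions of chains, for instance any logic axiomatized by analytic inductive formulas. Then the constant-domain quantified logic of its frames is either axiomatized by $L$ and the Barcan formula alone, or has no axiomatization with boundedly many individual variables, nor one with predicates of bounded arity. The hypothesis on chains cannot be dropped. For equality-free rules with one premise, we also give a condition on finite trees which implies the first alternative, and is equivalent to it when every modality has a converse.
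\end{abstract}

\tableofcontents

\section{Introduction}

Negri's labelled calculus G3K \cite{Negri} can be extended with a rule for any geometric frame condition without losing the admissibility of cut. The algorithm MASSA of De Domenico, Greco and Palmigiano \cite{DGP} computes such a rule directly from an analytic inductive axiom. Since these axioms are canonical, the resulting calculus derives exactly the theorems of the corresponding Hilbert system.

In \cite[Section 7.2]{DGP}, the method is carried over, by examples, to modal logic with quantifiers. There the rule still defines the same frames as the axiom, but the two need not prove the same formulas. The labelled calculus is complete for its frames, whereas the Hilbert system may be incomplete. With constant domains, this happens for the Church--Rosser axiom \cite{SS90,Cre95}, which is the first example on which MASSA is run, and for the density axiom \cite{Gasquet}. One is thus led to ask what must be added to an analytic axiom to make it as strong as its rule.

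In the present paper, we show that there are only two possibilities. For \emph{every} set of propositional analytic inductive axioms, either the Barcan formula already makes the Hilbert system equivalent to the constant-domain labelled calculus, or no finite set of further axioms does. In the second case, not even an infinite set of axioms suffices if the arity of its predicates, or its number of variables, is bounded. The result holds more generally for every canonical logic whose frames are closed under unions of chains, and so for every modally definable geometric class.

The proof identifies the missing axioms. Let $\varphi$ be any valid formula which the Hilbert system does not derive, and replace each of its individual variables by $n$ variables. The new formula is still valid, and we show that it does not follow from all the valid formulas with predicates of arity below $n$. To do so, we build a canonical model with a descending sequence of automorphism groups, each of which has a frame for the logic as its quotient. We then code its individuals by $n$-tuples, in such a way that every definable predicate of arity below $n$ descends to one of these quotients. The argument does not inspect the shape of the axioms.

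\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes notation and states the results we use. In Section \ref{sec:tuple} we define the tuple translation and state the dichotomy, which Section \ref{sec:examples} illustrates. Section \ref{sec:model} constructs the canonical model, and Section \ref{sec:proof} completes the proof. In Section \ref{sec:refine} we study which alternative holds for rules with one premise, and show that the hypothesis on chains is needed. Section \ref{sec:concl} discusses related work and open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantified modal logic with constant domains}

We fix at most countably many unary modalities $\Box_a$, with duals $\Diamond_a$. The quantified language has countably many predicate letters of each arity $r\geq 0$, and has no function symbols and no identity. A \emph{quantified logic} is a set of formulas which contains classical predicate logic, the axioms K and the Barcan formulas $\forall x\Box_a P(x)\to\Box_a\forall xP(x)$, and is closed under modus ponens, generalization, necessitation, and substitution of formulas for predicate letters. A substitution replaces $P(\ol x)$ by a formula $\psi_P(\ol x,\ol z)$. The extra variables $\ol z$ are allowed to occur, and bound variables are renamed so as not to capture them. The logic \emph{axiomatized} by a set $\Sigma$ is the least one containing $\Sigma$. In its derivations, substitution need only be applied to axioms \cite{GSS}.

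For a normal propositional logic $L$, we write $\QL$ for the quantified logic axiomatized by $L$. Notice that the Barcan formulas are always included.

A \emph{model} consists of a Kripke frame, one nonempty domain, and an interpretation of the predicate letters at each world. A formula is \emph{true} in a model if it holds at all worlds under all assignments. For a class $\C$ of frames, $\QC$ is the logic of formulas true in all models based on members of $\C$.

\begin{theorem}[cf.~\cite{Thomason}, {\cite[Chapter 14]{HC}}]\label{thm:henkin}
For every consistent normal logic $L$ there is a model $\M_L$ in which exactly the members of $\QL$ are true.
\end{theorem}

The frame of $\M_L$ need not validate $L$, even when $L$ is canonical.

\begin{definition}
The \emph{width} of a formula is the largest number of distinct variables in one of its atomic subformulas.
\end{definition}

A set of formulas has bounded width whenever it is finite, or uses predicates of bounded arity, or uses finitely many individual variables.

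\subsection{Geometric rules and analytic inductive formulas}

A \emph{geometric axiom} is a sentence $\forall\ol x(U\to\exists\ol y_1B_1\vee\dots\vee\exists\ol y_kB_k)$ of the frame language, where $U$ and the $B_i$ are conjunctions of atoms. It determines a labelled rule with $k$ premises \cite{Negri}. If a set of geometric axioms defines $\C$, then G3K with their rules and the constant-domain quantifier rules is a calculus for $\QC$ (cf.~\cite[Chapter 12]{NvP}). We will work directly with $\QC$.

We refer to \cite[Section 2.2]{DGP} for the definition of analytic inductive formulas. We need only that they have geometric correspondents \cite{DGP} and that, being inductive, they are canonical \cite{GV}. Here $L$ is \emph{canonical} if it is valid in the ultrafilter frame of every modal algebra validating $L$.

\begin{definition}
A pair $(L,\C)$ is \emph{chain-canonical} if $\C$ is a class of frames for $L$ which contains the ultrafilter frame of every algebra validating $L$, and is closed under p-morphic images and under unions of chains $F_0\subseteq F_1\subseteq\cdots$ of substructures.
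\end{definition}

\begin{proposition}\label{prop:scope}
The pair $(L,\C)$ is chain-canonical in each of the following cases:
\begin{enumerate}
\item $L$ is axiomatized by analytic inductive formulas, and $\C$ is the class of its frames;
\item $\C$ is defined by $\forall\exists$-sentences and is closed under p-morphic images, generated subframes and disjoint unions, and $L$ is its propositional logic.
\end{enumerate}
\end{proposition}
\begin{proof}
Unions of chains preserve $\forall\exists$-sentences, and in particular geometric axioms. This gives the first item. For the second, we use Goldblatt's form \cite{Gol} of Fine's theorem \cite{Fine}: if $\C$ is closed under ultraproducts, then the ultrafilter frame of any algebra validating its logic is isomorphic to a generated subframe of a p-morphic image of a disjoint union of members of $\C$.
\end{proof}

\subsection{Frames of types}

Fix $L$, and let $A$ be a set of new individual constants, called \emph{parameters}. A set of sentences over $A$ is \emph{consistent} if it has no finite conjunction $\varphi(\ol c)$, with $\ol c$ distinct, such that $\neg\varphi(\ol x)\in\QL$. A \emph{type} over $A$ is a maximal consistent set of sentences over $A$. The types form a frame $X(A)$, where
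\[
pR_aq\quad\text{iff}\quad\{\varphi\mid\Box_a\varphi\in p\}\subseteq q .
\]
This is the ultrafilter frame of the Lindenbaum algebra of sentences over $A$, which validates $L$. Hence
\begin{equation}\label{eq:X}
X(A)\in\C\quad\text{whenever $(L,\C)$ is chain-canonical.}
\end{equation}
As usual, if $\Diamond_a\varphi\in p$ then $\varphi$ belongs to some $R_a$-successor of $p$. We write $p\res A'$ for the restriction of $p$ to the sentences over $A'\subseteq A$. A type $p$ is \emph{witnessed} if $\exists x\varphi(x)\in p$ implies $\varphi(c)\in p$ for some $c\in A$. The members of $X(A)$ are not required to be witnessed.

\subsection{Special models}

A classical structure of cardinality $\kappa$ is \emph{special} if it is the union of an elementary chain $(\mathfrak A_\lambda)$, indexed by the cardinals $\lambda<\kappa$, in which $\mathfrak A_\lambda$ is $\lambda^+$-saturated. We use only the following facts, which hold in ZFC.

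\begin{theorem}[cf.~{\cite[Section 5.1]{CK}}]\label{thm:special}
Let $\kappa$ be an uncountable strong limit cardinal.
\begin{enumerate}
\item A theory with an infinite model, in a signature of size less than $\kappa$, has a special model of cardinality $\kappa$.
\item Reducts of special structures are special.
\item Elementarily equivalent special structures of cardinality $\kappa$ are isomorphic.
\end{enumerate}
\end{theorem}

\section{The tuple translation}\label{sec:tuple}

Fix $n\geq1$. Assign pairwise disjoint lists $\vec x$ of $n$ distinct variables to the variables $x$. Assign to each $r$-ary letter $P$ an $nr$-ary letter $P^{(n)}$, injectively.

\begin{definition}
The translation $\varphi\mapsto\varphi^{(n)}$ commutes with the Boolean and modal connectives, and satisfies
\[
P(x_1,\dots,x_r)^{(n)}=P^{(n)}(\vec x_1,\dots,\vec x_r),\qquad(\forall x\varphi)^{(n)}=\forall\vec x\,\varphi^{(n)}.
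\]
We write $\mathrm Q_n(\C)$ for the logic axiomatized by all members of $\QC$ of width less than $n$.
\end{definition}

\begin{lemma}\label{lem:tuple}
Both $\QC$ and $\QL$ are closed under the translation.
\end{lemma}
\begin{proof}
Evaluating $\varphi^{(n)}$ in a model with domain $E$ amounts to evaluating $\varphi$ in a model on the same frame with domain $E^n$. This proves the claim for $\QC$. For $\QL$, translate a derivation line by line. Instances of $L$ become instances of $L$. Each use of a quantifier axiom, a Barcan formula or generalization becomes $n$ uses of it.
\end{proof}

We can now state the main result, which is proved in Sections \ref{sec:model} and \ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $(L,\C)$ be chain-canonical. For every formula $\varphi$ and every $n\geq1$,
\[
\varphi^{(n)}\in\mathrm Q_n(\C)\quad\text{iff}\quad\varphi\in\QL .
\]
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dich}
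Let $(L,\C)$ be chain-canonical. Either $\QC=\QL$, or $\QC$ has no axiomatization of bounded width. In the second case, $\QC$ is not finitely axiomatizable, even over $\QL$.
\end{corollary}
\begin{proof}
Suppose that $\varphi\in\QC\setminus\QL$. Then $\varphi^{(n)}\in\QC\setminus\mathrm Q_n(\C)$ for every $n$, by Lemma \ref{lem:tuple} and Theorem \ref{thm:main}. For the last assertion, recall that the members of $L$ have width $0$.
\end{proof}

By Proposition \ref{prop:scope}, this applies to every calculus which MASSA produces from propositional analytic inductive axioms. If its constant-domain version is equivalent to any finitely axiomatized quantified logic at all, then it is equivalent to the one given by the input axioms.

\section{Examples}\label{sec:examples}

Both alternatives occur. The first holds when the frame conditions are universal, by the theorem of Tanaka and Ono \cite{TO}; Example \ref{ex:dense} gives a case with existential conditions. To establish the second, it now suffices to exhibit a single valid formula outside $\QL$. For instance, Gasquet's incompleteness theorem \cite{Gasquet} implies that the constant-domain logic of serial dense frames has no axiomatization of bounded width. Here is a family of rules with arbitrarily many premises.

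\begin{example}
For $k\geq1$, let $L$ be S4 with the analytic Sahlqvist axiom
\begin{equation}\label{eq:top}
\bigwedge_{i\leq k}\Diamond\Box p_i\to\bigvee_{i<j\leq k}\Diamond(p_i\wedge p_j).
\end{equation}
Its class $\C$ of frames consists of the preorders in which, among any $k+1$ successors of a point, two have a common successor. For $k=1$ we get S4.2, whose incompleteness is due to Shehtman and Skvortsov \cite{SS90}. Choosing a witness for $\exists xP(x)$ at the common successor shows that
\[
\delta:=\ \bigwedge_{i\leq k}\Diamond q_i\wedge\Box\exists xP(x)\ \to\ \bigvee_{i<j\leq k}\exists x\bigl(\Diamond(q_i\wedge\Diamond P(x))\wedge\Diamond(q_j\wedge\Diamond P(x))\bigr)
\]
belongs to $\QC$.

Consider the poset consisting of a root below $k+1$ disjoint chains of type $\omega$. Take its set of points as the domain. Let $P(x)$ hold at $w$ iff $x=w$, and let $q_i$ hold only at the first point of the $i$th chain. Other letters are empty. Then $\delta$ fails at the root.

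Given finitely many individuals, all sufficiently high points generate models which are isomorphic by maps fixing these individuals. So, under a fixed assignment, a formula is either eventually true on all chains or eventually false on all chains. Hence all instances of \eqref{eq:top} are true in the model, and $\delta\notin\QL$. By Theorem \ref{thm:main}, the valid formula $\delta^{(n)}$ does not follow from the valid formulas of width less than $n$.
\end{example}

\section{A canonical model with many automorphisms}\label{sec:model}

In this section and the next, $(L,\C)$ is chain-canonical. We assume that $L$ is consistent, since otherwise there is nothing to prove. We construct a model whose frame need not belong to $\C$, but has a sequence of quotients which do.

\subsection{Types as complete theories}

Consider the classical signature with an $r$-ary relation symbol $[\varphi]$ for each modal formula $\varphi$ together with a list of $r$ distinct variables containing its free variables. Each world of a model determines a structure for this signature on the domain of the model. The classical language, unlike the modal one, has equality.

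Let $\M_L^\omega$ be obtained from $\M_L$ by replacing each individual with infinitely many copies, which the predicates do not distinguish. This does not affect the truth of modal formulas. Let $T_0$ be the set of classical sentences true in all the structures determined by worlds of $\M_L^\omega$. The theory $T_0$ says that the brackets commute with substitution of variables, Boolean connectives and quantifiers. It contains $\forall\ol x[\varphi](\ol x)$ for each $\varphi\in\QL$, as well as the universal closures of
\begin{equation}\label{eq:dup}
\exists y[\varphi](\ol x,y)\to\exists y\Bigl([\varphi](\ol x,y)\wedge\bigwedge_i y\neq x_i\Bigr).
\end{equation}
In particular, its models are infinite. For $p\in X(A)$, let
\[
T(p):=T_0\cup\{c\neq c'\mid c,c'\in A\text{ distinct}\}\cup\{[\varphi](\ol c)\mid\varphi(\ol c)\in p\}.
\]

\begin{lemma}\label{lem:complete}
Each $T(p)$ is consistent and complete. If $pR_aq$ in $X(A)$, then the theory
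\[
T(p)'\cup T(q)''\cup\{\forall\ol x([\Box_a\varphi]'(\ol x)\to[\varphi]''(\ol x))\mid\varphi\text{ a formula}\},
\]
written in two copies of the relation symbols and one copy of the constants, is consistent.
\end{lemma}
\begin{proof}
For the second assertion we use compactness. Let $\alpha(\ol c)\in p$ and $\beta(\ol c)\in q$, where $\ol c$ lists all the parameters in the finite subtheory at hand. The sentence $\alpha\wedge\Diamond_a\beta$ belongs to $p$. By Theorem \ref{thm:henkin}, it holds at a world $v$ of $\M_L^\omega$ for some interpretation of $\ol c$, which we may take to be injective. Then $v$, together with an $R_a$-successor satisfying $\beta$, provides a model of the finite subtheory. The consistency of $T(p)$ is proved in the same way.

For completeness, we show that $T_0$ eliminates quantifiers. A conjunction of literals is equivalent to one bracket together with equations and inequations. Consider its existential quantification over $y$, and disregard the trivial literals $y=y$ and $y\neq y$. If an equation $y=x$ occurs, substitute $x$ for $y$. Otherwise, drop the inequations involving $y$ by \eqref{eq:dup}, and move $\exists y$ inside the bracket. Finally, $T(p)$ decides every atomic sentence.
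\end{proof}

Let $\mathfrak A$ be a model of $T(p)$ with universe $B\supseteq A$, in which each constant names itself. By the properties of $T_0$ listed above,
\[
\mathrm{tp}(\mathfrak A):=\{\varphi(\ol b)\mid\mathfrak A\models[\varphi](\ol b)\}
\]
is a witnessed type over $B$ extending $p$. It determines $\mathfrak A$.

\subsection{Regular worlds}

Choose sets $A_0\subseteq A_1\subseteq\cdots$ of strictly increasing cardinalities, such that $A_0$ is countably infinite and each $|A_{j+1}|$ is a strong limit. Let $D$ be their union. Let $\Gamma_N$ be the group of permutations of $D$ which map every $A_j$ onto itself and fix $A_N$ pointwise. Thus $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$. By renaming parameters, these groups act by automorphisms on $X(D)$ and on each $X(A_j)$.

\begin{definition}
A type $w\in X(D)$ is \emph{$N$-regular} if, for every $j\geq N$, we have $w\res A_{j+1}=\mathrm{tp}(\mathfrak A)$ for a special model $\mathfrak A$ of $T(w\res A_j)$ with universe $A_{j+1}$. We let $W$ be the substructure of $X(D)$ consisting of the types which are $N$-regular for some $N$.
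\end{definition}

An $N$-regular type is witnessed, and is $J$-regular for every $J\geq N$. Its image under any element of $\Gamma_0$ is $N$-regular, since being special is invariant under isomorphism and renaming of constants. Notice that nothing is required of its restriction to $A_N$.

\begin{lemma}\label{lem:regular}
Let $p,q\in X(A_N)$.
\begin{enumerate}
\item The type $p$ has an $N$-regular extension.
\item If $pR_aq$, then $p$ and $q$ have $N$-regular extensions $w$ and $v$ with $wR_av$.
\item If $w$ and $w'$ are $N$-regular extensions of $p$, then $w'=\gamma w$ for some $\gamma\in\Gamma_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the second item, put $p_N=p$ and $q_N=q$, and suppose that $p_jR_aq_j$ in $X(A_j)$. The joint theory of Lemma \ref{lem:complete} for this pair has a special model of cardinality $|A_{j+1}|$. We may assume that its universe is $A_{j+1}$ and that the constants name themselves. Its two reducts are special models of $T(p_j)$ and $T(q_j)$, and their types satisfy $p_{j+1}R_aq_{j+1}$. Take $w=\bigcup_jp_j$ and $v=\bigcup_jq_j$. The first item is proved likewise, using $T(p_j)$ alone.

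For the third item, we construct permutations $\gamma_j$ of $A_j$ with $\gamma_j(w\res A_j)=w'\res A_j$, starting from the identity $\gamma_N$. Let $\mathfrak A$ and $\mathfrak A'$ be the special structures giving $w\res A_{j+1}$ and $w'\res A_{j+1}$. In $\mathfrak A'$, reinterpret each constant $c\in A_j$ as $\gamma_j(c)$. Both structures are then special models of the complete theory $T(w\res A_j)$. By Theorem \ref{thm:special} there is an isomorphism $\gamma_{j+1}$ between them, and it extends $\gamma_j$ because it respects constants. Take $\gamma=\bigcup_j\gamma_j$.
\end{proof}

Turn $W$ into a model with domain $D$, by letting $P(\ol c)$ hold at $w$ iff $P(\ol c)\in w$.

\begin{lemma}\label{lem:truth}
A sentence over $D$ holds at $w\in W$ iff it belongs to $w$. Every formula outside $\QL$ is refuted in this model.
\end{lemma}
\begin{proof}
We argue by induction on the sentence. The quantifier case holds because all worlds are witnessed. In the modal case, it remains to find a successor for $\Diamond_a\psi\in w$. Choose $N$ such that $w$ is $N$-regular and $\psi$ is over $A_N$. Some $q\in X(A_N)$ contains $\psi$ and satisfies $(w\res A_N)R_aq$. Lemma \ref{lem:regular} gives $N$-regular extensions $w'R_av'$ of these two types, and $\gamma\in\Gamma_N$ with $\gamma w'=w$. Then $wR_a\gamma v'$ and $\psi\in\gamma v'$.

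If $\varphi(\ol x)\notin\QL$, then $\neg\varphi(\ol c)$ belongs to a type over $A_0$ for distinct $\ol c$ in $A_0$. This type has an extension in $W$.
\end{proof}

Let $F_N$ be the frame of $\Gamma_N$-orbits $[w]$ of $W$, where $[w]R_a[v]$ iff $wR_a\gamma v$ for some $\gamma\in\Gamma_N$. The map $w\mapsto[w]$ is a surjective p-morphism. The next proposition is the only step of the proof which uses the closure properties of $\C$.

\begin{proposition}\label{prop:quot}
$F_N\in\C$ for every $N$.
\end{proposition}
\begin{proof}
For $J\geq N$, let $Y_J$ be the substructure of $F_N$ consisting of the orbits of $J$-regular worlds. The $Y_J$ form a chain with union $F_N$. By \eqref{eq:X}, it is enough to show that $Y_J$ is a p-morphic image of $X(A_J)$.

Send $p\in X(A_J)$ to the orbit $\varepsilon(p)$ of any $J$-regular extension of $p$. This is well defined by items 1 and 3 of Lemma \ref{lem:regular}, since $\Gamma_J\subseteq\Gamma_N$. The map $\varepsilon$ is onto $Y_J$, and it preserves the relations by item 2.

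For the back condition, let $w$ be a $J$-regular extension of $p$, and suppose that $[w]R_a[v]$ with $v$ being $J$-regular. Then $wR_a\gamma v$ for some $\gamma\in\Gamma_N$, and $\gamma v$ is $J$-regular. So $q:=(\gamma v)\res A_J$ satisfies $pR_aq$ and $\varepsilon(q)=[v]$.
\end{proof}

\section{Proof of the dichotomy via a coding of individuals}\label{sec:proof}

The predicates of the model $W$ do not descend to $F_N$, because $\Gamma_N$ moves their arguments. We now change the domain so that an individual of $W$ is determined by $n$ new individuals together, while fewer than $n$ reveal only the block in which it lies. Fix $n\geq1$, and define the blocks $D_0=A_0$ and $D_{j+1}=A_{j+1}\setminus A_j$.

\begin{lemma}\label{lem:colour}
For every $j$ there are a set $E_j$ and a map $\chi_j$ from the $n$-element subsets of $E_j$ onto $D_j$ with the following property. If $S\subseteq E_j$ is finite and $g$ maps the $(n-1)$-element subsets of $S$ to $D_j$, then some $e\in E_j\setminus S$ satisfies $\chi_j(s\cup\{e\})=g(s)$ for all these subsets $s$.
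\end{lemma}
\begin{proof}
Start from a set with $n-1$ elements and proceed in $\omega$ rounds. In each round, add a separate new element for every pair $(S,g)$ over the current set. Define $\chi_j$ on the sets $s\cup\{e\}$ as required, and arbitrarily on the other new $n$-element sets. The map is onto after the first round.
\end{proof}

Take the $E_j$ pairwise disjoint, let $E$ be their union, and put $E_{\leq N}=E_0\cup\dots\cup E_N$. Fix $d_0\in A_0$, and define a surjection $\chi:E^n\to D$ by
\[
\chi(e_1,\dots,e_n)=
\begin{cases}
\chi_j(\{e_1,\dots,e_n\})&\text{if the $e_i$ are distinct and all lie in $E_j$,}\\
d_0&\text{otherwise.}
\end{cases}
\]
Let $\M_n$ be the model with frame $W$ and domain $E$ in which
\[
P^{(n)}(\vec e_1,\dots,\vec e_r)\text{ holds at }w\quad\text{iff}\quad P(\chi(\vec e_1),\dots,\chi(\vec e_r))\in w .
\]
Letters not of the form $P^{(n)}$ are empty. Since $\chi$ is onto, induction on $\varphi$ and Lemma \ref{lem:truth} give
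\begin{equation}\label{eq:decode}
\M_n,w\models\varphi^{(n)}(\vec e_1,\dots,\vec e_r)\quad\text{iff}\quad\varphi(\chi(\vec e_1),\dots,\chi(\vec e_r))\in w .
\end{equation}

\begin{lemma}\label{lem:invariant}
Let $\psi$ be any formula, and let $\ol e$ be a tuple from $E$ with fewer than $n$ distinct entries outside $E_{\leq N}$. For all $w\in W$ and $\gamma\in\Gamma_N$,
\[
\M_n,w\models\psi(\ol e)\quad\text{iff}\quad\M_n,\gamma w\models\psi(\ol e).
\]
\end{lemma}
\begin{proof}
Call a finite partial injection $f$ of $E$ a \emph{$\gamma$-map} if it preserves each $E_j$, fixes the elements of its domain which lie in $E_{\leq N}$, and satisfies $\chi(f\vec e)=\gamma\chi(\vec e)$ for all $n$-tuples $\vec e$ from its domain. Since $\gamma$ fixes $A_N$ pointwise, the last condition only constrains tuples of $n$ distinct elements of a single $E_j$ with $j>N$. In particular, the identity on the entries of $\ol e$ is a $\gamma$-map.

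A $\gamma$-map $f$ extends to any new element $e\in E_j$. If $j\leq N$, put $f(e)=e$. If $j>N$, obtain $f(e)$ from Lemma \ref{lem:colour}, with $S=\mathrm{ran}(f)\cap E_j$ and $g(f[s])=\gamma\chi_j(s\cup\{e\})$. The inverse of a $\gamma$-map is a $\gamma^{-1}$-map, so ranges can be extended as well.

It follows by induction on $\psi$ that, for every $w$, every $\gamma$-map $f$ and every tuple $\ol b$ from its domain,
\[
\M_n,w\models\psi(\ol b)\quad\text{iff}\quad\M_n,\gamma w\models\psi(f\ol b).
\]
The atomic case is the condition on $\chi$. The quantifier case uses the two extension properties. The modal case holds because $\gamma$ is an automorphism of the frame $W$. Taking for $f$ the identity on $\ol e$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:sound}
Every member of $\mathrm Q_n(\C)$ is true in $\M_n$.
\end{proposition}
\begin{proof}
Modus ponens, generalization and necessitation preserve truth in a model, and the instances of the basic axioms are true in every model. So it suffices to consider a substitution instance $\xi^*$ of a formula $\xi\in\QC$ of width less than $n$. Suppose that each letter $P$ of $\xi$ is replaced by $\psi_P(\ol x,\ol z)$, where no variable of $\ol z$ is bound in $\xi$.

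Fix values $\ol b$ for $\ol z$, and choose $N$ such that they lie in $E_{\leq N}$. Define a model $\mathcal N$ with frame $F_N$ and domain $E$ as follows: $P(\ol e)$ holds at $[w]$ iff $\ol e$ has fewer than $n$ distinct entries and $\M_n,w\models\psi_P(\ol e,\ol b)$. By Lemma \ref{lem:invariant}, this does not depend on the choice of $w$ in its orbit.

Let $\eta$ be a subformula of $\xi$. Under any assignment sending $\ol z$ to $\ol b$, the formula $\eta^*$ holds at $w$ in $\M_n$ iff $\eta$ holds at $[w]$ in $\mathcal N$. Indeed, the atoms of $\xi$ contain fewer than $n$ distinct variables, the two domains coincide, and $w\mapsto[w]$ is a p-morphism. By Proposition \ref{prop:quot}, $\xi$ is true in $\mathcal N$. Since $\ol b$ was arbitrary, $\xi^*$ is true in $\M_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\varphi\in\QL$, then $\varphi^{(n)}\in\QL\subseteq\mathrm Q_n(\C)$ by Lemma \ref{lem:tuple}. If $\varphi\notin\QL$, then $\M_n$ refutes $\varphi^{(n)}$ by Lemma \ref{lem:truth} and \eqref{eq:decode}. Hence $\varphi^{(n)}\notin\mathrm Q_n(\C)$ by Proposition \ref{prop:sound}.
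\end{proof}

\section{Refining the dichotomy}\label{sec:refine}

\subsection{Rules with one premise}

Corollary \ref{cor:dich} does not say which alternative holds. For rules with one premise, we relate this question to a property of the frame conditions alone.

We identify a finite frame with the conjunction of its relational atoms. A \emph{homomorphism} is a map preserving all relations. A \emph{tree} is a finite frame whose edges, with labels and directions forgotten, form a connected acyclic multigraph. It is \emph{rooted} if all its edges point away from one node.

In this subsection, $T$ is a set of equality-free geometric axioms
\[
\sigma=\forall\ol x(U_\sigma\to\exists\ol y\,B_\sigma),
\]
where $U_\sigma$ is a rooted tree, $B_\sigma$ contains the nodes and edges of $U_\sigma$, and every node of $B_\sigma$ is reachable from the root. The one-premise outputs of MASSA have this shape whenever their equations can be removed by substituting for existential variables. Let $\C$ be the class defined by $T$, and let $L$ be its propositional logic. Rooted trees lift along surjective p-morphisms, so $\C$ is closed under p-morphic images. It is also closed under generated subframes and disjoint unions. Hence $(L,\C)$ is chain-canonical by Proposition \ref{prop:scope}.

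For a tree $V$, let $\ol V$ have the same nodes, with $uR_av$ iff $h(u)R_ah(v)$ for every homomorphism $h$ from $V$ to a member of $\C$. Thus $\ol V$ records the edges which $T$ derives from $V$.

\begin{definition}
An \emph{extension problem} is a pair $(V,B)$, where $V$ is a tree, $B$ is a finite connected frame containing the nodes and edges of $V$, and every homomorphism from $V$ to a member of $\C$ extends to $B$. It is \emph{rooted} if $V$ is rooted and every node of $B$ is reachable from its root.

A \emph{tree solution} of $(V,B)$ is a tree $V'$ with a homomorphism $f:B\to\ol{V'}$, such that for every homomorphism $h:V\to G\in\C$ there is a homomorphism $h':V'\to G$ with $h'(f(v))=h(v)$ for all $v\in V$.
\end{definition}

Informally, $V$ can be rewritten as a tree which contains all the witnesses in $B$ as nodes, and from which all the edges of $B$ can be derived.

\begin{theorem}\label{thm:tree}
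Let $T$, $\C$ and $L$ be as above.
\begin{enumerate}
\item If every extension problem has a tree solution, then $\QC=\QL$.
\item If some rooted extension problem has no tree solution, then $\QC\neq\QL$, and so $\QC$ has no axiomatization of bounded width.
\item Suppose that for every $a$ there is $a'$ such that $R_{a'}$ is the converse of $R_a$ throughout $\C$. Then $\QC=\QL$ iff every extension problem has a tree solution.
\end{enumerate}
\end{theorem}

The first item rests on the following consequence of the Barcan formula.

\begin{lemma}\label{lem:lift}
Let $h:V\to X(A)$ be a homomorphism from a tree, let $c\notin A$, and let $p\in X(A\cup\{c\})$ extend $h(v)$ for some node $v$. Then there is a homomorphism $h^+:V\to X(A\cup\{c\})$ with $h^+(v)=p$ and $h^+(u)\supseteq h(u)$ for all $u$.
\end{lemma}
\begin{proof}
Working outwards from $v$, it suffices to lift one edge $qR_ar$ from either end. If $q^+$ extends $q$, then $r\cup\{\varphi\mid\Box_a\varphi\in q^+\}$ is consistent, because $\Diamond_a\beta\in q^+$ for each $\beta\in r$. If $r^+$ extends $r$, then $q\cup\{\Diamond_a\beta\mid\beta\in r^+\}$ is consistent. Indeed, for $\alpha\in q$ and $\beta(c)\in r^+$ we have $\alpha\wedge\Diamond_a\exists x\beta(x)\in q$. The Barcan formula gives $\exists x(\alpha\wedge\Diamond_a\beta(x))\in q$, so $\alpha\wedge\Diamond_a\beta(c)$ is consistent.
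\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}, item 1]
Given a consistent sentence, we construct trees $V_m$ and homomorphisms
\[
h_m:V_m\to X(\{c_1,\dots,c_m\}),\qquad f_m:\ol{V_m}\to\ol{V_{m+1}},
\]
such that $h_{m+1}(f_m(v))\supseteq h_m(v)$. The tree $V_0$ is a single node whose type contains the sentence. At each stage we perform one task of the following kinds.
\begin{enumerate}
\item[(a)] For $\exists x\psi(x)\in h_m(v)$, keep the tree, and apply Lemma \ref{lem:lift} to an extension of $h_m(v)$ containing $\psi(c_{m+1})$.
\item[(b)] For $\Diamond_a\psi\in h_m(v)$, give $v$ a new $R_a$-child, and map it to a successor of $h_m(v)$ containing $\psi$.
\item[(c)] For $\sigma\in T$ and a homomorphism $t:U_\sigma\to\ol{V_m}$, let $B$ be $V_m$ with a copy of $B_\sigma$ attached along $t$. Then $(V_m,B)$ is an extension problem. Take a tree solution $(V_{m+1},f)$, and let $f_m$ be the restriction of $f$. It is a homomorphism from $V_m$, and hence from $\ol{V_m}$, to $\ol{V_{m+1}}$. By \eqref{eq:X}, $h_m=h'\circ f_m$ for a homomorphism $h'$ on $V_{m+1}$.
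\end{enumerate}
In cases (b) and (c), we finish the stage by adding $c_{m+1}$ in any way, using Lemma \ref{lem:lift}. Each stage creates countably many tasks. We transport them along the $f_m$ and schedule them so that each is eventually performed.

Let $G$ be the direct limit of the frames $\ol{V_m}$. Every homomorphism $U_\sigma\to G$ factors through some $\ol{V_m}$, so $G\in\C$ by (c). Label each point of $G$ with the union of the types of its representatives. These labels are witnessed types by (a). By \eqref{eq:X}, each $h_m$ is a homomorphism on $\ol{V_m}$, so related points have related labels. Together with (b), this gives the truth lemma for the model on $G$ with domain $\{c_1,c_2,\dots\}$. Hence the sentence is satisfiable in $\C$.
\end{proof}

Notice that only the problems arising in (c) were used. For the second item, we build a model on a forest whose definable sets descend to frames in $\C$.

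\begin{proof}[Proof of Theorem \ref{thm:tree}, item 2]
Assume that $\QC=\QL$, and let $(U,B)$ be a rooted extension problem. We find a tree solution. We may assume that $B$ has an edge and, adding a tautology if necessary, that $T\neq\emptyset$.

\emph{Step 1: the forest.} We construct finite directed multigraphs $U=O_0\subseteq O_1\subseteq\cdots$, with edges labelled by modalities. Let $\Phi_N$ be the free group on the edges of $O_N$. Let $Z_N$ be the frame on $O_N\times\Phi_N$ in which an edge $e$ from $v$ to $v'$ with label $a$ gives $(v,g)R_a(v',ge)$ for all $g$. This is a forest, since a cycle would spell a nonempty reduced word equal to $1$.

At stage $N$, choose $\sigma\in T$ and a homomorphism $t:U_\sigma\to Z_N$, and write $t(x)=(v_x,g_x)$. For each node $y$ of $B_\sigma$ outside $U_\sigma$, add a new node $v_y$ and put $g_y=1$. For each edge $yR_ay'$ of $B_\sigma$ outside $U_\sigma$, add a new edge $e$ from $v_y$ to $v_{y'}$ with label $a$. This defines $O_{N+1}$. Sending each such $e$ to $g_y^{-1}g_{y'}$ defines a retraction $\Phi_{N+1}\to\Phi_N$. We arrange that each pair $(\sigma,t)$ is chosen infinitely often.

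Let $O$, $\Phi$ and $Z$ be the unions, and let $\theta_N:\Phi\to\Phi_N$ be the composite retraction. Let $H_N$ be the frame on $O\times\Phi_N$ in which an edge $e$ as above gives $(v,g)R_a(v',g\theta_N(e))$. The map
\[
\pi_N:Z\to H_N,\qquad\pi_N(v,g)=(v,\theta_N(g)),
\]
is a surjective p-morphism. Its fibres are the orbits of $\ker\theta_N$, acting by left multiplication.

\emph{Step 2: the frames $H_N$.} Suppose that $(\sigma,t)$ is chosen at a stage $J\geq N$. For each $g\in\Phi_N$, the map $y\mapsto(v_y,g\theta_N(g_y))$ is a homomorphism $B_\sigma\to H_N$. These copies of $B_\sigma$ supply all the nodes and edges which stage $J$ adds to $H_N$, and different copies have disjoint sets of new nodes. Induction on $J$ therefore gives:
\begin{equation}\label{eq:free}
\text{every homomorphism from $Z_N$ to a member of $\C$ extends to $H_N$.}
\end{equation}
Moreover, $H_N\in\C$. Indeed, a homomorphism $U_\sigma\to H_N$ lifts along $\pi_N$ to some $t$, the pair $(\sigma,t)$ is chosen at a stage $J\geq N$, and the copy with $g=1$ is the required extension.

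\emph{Step 3: a model of $\QL$.} Fix a homomorphism $\iota:U\to Z_0$ such that $\iota(u)$ has first coordinate $u$. We define a model on $Z$ whose domain is the disjoint union of $O$, $\omega$ and all the $H_N$. At a world $w=(v,g)$:
\begin{itemize}
\item $q_u$ holds, for $u\in U$, iff $\pi_0(w)=\iota(u)$;
\item $P(x)$ holds iff $x=v$;
\item $Q(m,y)$ holds iff either $m\in\omega$ and $y=\pi_m(w)$, or $m\notin\omega$ and $y=m$;
\item $S(\ol x,m)$ holds, for $\ol x=(x_b)_{b\in B}$, iff $m\in\omega$ and every $x_b$ lying in $O$ lies in $O_m$.
\end{itemize}
Other letters are empty. Let $\ker\theta_N$ act trivially on $O$ and $\omega$, and on $H_m$ through $\theta_m$. It then acts by automorphisms of the model, and fixes $H_0,\dots,H_N$ pointwise. So any finitely many sets of worlds defined with parameters are preimages under a single $\pi_N$. Since $H_N\in\C$, all instances of $L$ are true in the model. Hence all members of $\QL=\QC$ are true in it.

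\emph{Step 4: extracting the solution.} Let $\Box^*$ and $\Diamond^*$ range over paths of length at most $|B|$ along the modalities occurring in $B$. Put $\tau_u=q_u\wedge\bigwedge\Diamond_a\tau_{u'}$, where the conjunction ranges over the edges $uR_au'$ of $U$. Put $\alpha_b=q_b\wedge P(x_b)\wedge Q(m,y_b)$, where $q_b=\top$ for $b\notin U$. If $r$ is the root, the formula
\begin{multline*}
\tau_r\wedge\Box^*\bigl(\exists xP(x)\wedge\forall m\exists yQ(m,y)\bigr)\wedge\forall\ol x\exists m\,S(\ol x,m)\\
\to\ \exists\ol x\exists m\exists\ol y\Bigl(S(\ol x,m)\wedge\bigwedge_{bR_ab'\text{ in }B}\Diamond^*(\alpha_b\wedge\Diamond_a\alpha_{b'})\Bigr)
\end{multline*}
belongs to $\QC$. To see this, extend to $B$ the homomorphism on $U$ given by $\tau_r$, and then choose $\ol x$, $m$ and $\ol y$ in that order.

The antecedent holds at $\iota(r)$ in our model. The consequent thus yields a number $m=N$ and a homomorphism $f:B\to H_N$, given by $f(b)=y_b$. By the definition of $S$, its values are nodes of $Z_N$. Also, $\pi_0(f(u))=\iota(u)$ for $u\in U$.

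By \eqref{eq:free}, the images of the edges of $B$ follow from $T$ and the edges of $Z_N$. By compactness, a finite subforest containing $f[B]$ suffices. Now $\C$ is closed under disjoint unions and contains the one-point frame with all relations total, and any component can be sent to a separate such point. Hence the connected frame $B$ is mapped into one component $V'$, and the other components are not needed. So $f:B\to\ol{V'}$ is a homomorphism.

Finally, let $h:U\to G\in\C$ be a homomorphism. Compose it with the projection $Z_0\to U$, and extend the result to $H_0$ by \eqref{eq:free}. Composing this extension with $\pi_0$ gives $h':V'\to G$ with $h'(f(u))=h(u)$. Thus $(V',f)$ is a tree solution. The assertion on width follows from Corollary \ref{cor:dich}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}, item 3]
Given $(V,B)$, choose a node of $V$, and replace each edge of $V$ pointing towards it by the converse edge. Add to $B$ the converses of all its edges. This does not change the homomorphisms into members of $\C$. We obtain a rooted extension problem, and any tree solution of it is a tree solution of $(V,B)$. Now apply the first two items.
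\end{proof}

\begin{example}\label{ex:dense}
The analytic Sahlqvist axiom $\Diamond p\wedge\Diamond q\to\Diamond(\Diamond p\wedge\Diamond q)$ corresponds to
\[
\forall x\forall y\forall z\bigl(xRy\wedge xRz\to\exists w(xRw\wedge wRy\wedge wRz)\bigr).
\]
Over K, adding witnesses freely creates no edges between old nodes, so $\ol V=V$ for every tree $V$. The triangle $xRy$, $xRw$, $wRy$ has no homomorphism into a tree. Hence the quantified logic has no axiomatization of bounded width.

Over K4, $\ol V$ is the transitive closure of $V$. No other edges are derived, because $V$ maps to its reflexive transitive closure and to $(\mathbb Q,<)$, and both are frames for the logic. A task (c) for transitivity is solved by $V$ itself. In a task for the new axiom, let $xRy_1$ and $xRz_1$ be the first edges of the paths from $x$ to $y$ and to $z$; they may coincide. Replacing them by $xRw$, $wRy_1$ and $wRz_1$, with $w$ new, gives a tree solution. Hence $\QC=\QL$.
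\end{example}

\subsection{Beyond geometric frame conditions}

The logic S4.1 is canonical. Its frames are the preorders in which every point sees a point that sees only itself, which is a $\forall\exists\forall$-condition. The next proposition shows that closure under chains cannot be omitted from Corollary \ref{cor:dich}. It is essentially due to Cresswell \cite{Cre95,Cre01}. We include a proof, since it matters here that a single axiom suffices.

\begin{proposition}
Let $L=\mathrm{S4.1}$, and let $\C$ be the class of its frames. The formula $\mu:=\Diamond\forall x(\Diamond P(x)\to\Box P(x))$ does not belong to $\QL$, and $L\cup\{\mu\}$ axiomatizes $\QC$.
\end{proposition}
\begin{proof}
Take the frame $(\omega,\leq)$ with domain $\mathbb Z$, and let $P(i)$ hold at $m$ iff $i<m$. Then $\mu$ fails. Over finitely many individuals, all sufficiently large $m$ generate isomorphic models. So the truth value of each formula is eventually constant, and all instances of $L$ are true. Hence $\mu\notin\QL$.

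Clearly $\mu\in\QC$. Let $\Lambda$ be the logic axiomatized by $L\cup\{\mu\}$. If $\Diamond\theta(x)\in\Lambda$, then substituting $\theta$ for $P$ in $\mu$ gives $\Diamond\forall x\theta(x)\in\Lambda$. Starting from a vacuous instance of $\mu$, we obtain $\Diamond\forall\ol x(\Diamond\varphi\to\Box\varphi)\in\Lambda$ for all $\varphi$ and $\ol x$. Let $\Theta$ be the set of parameter-free sentences $\forall\ol x(\Diamond\varphi\to\Box\varphi)$. Each of them provably implies its own necessitation. Hence $\Diamond\bigwedge\Theta_0\in\Lambda$ for every finite $\Theta_0\subseteq\Theta$, and every $\Lambda$-type has a successor containing $\Theta$.

Lemma \ref{lem:lift} holds for $\Lambda$-types with the same proof. Starting from a $\Lambda$-consistent sentence, grow a rooted tree by the tasks (a) and (b) above. Perform (b) only at nodes whose type does not contain $\Theta$, and also give each such node a child whose type does. The reflexive transitive closure of the resulting tree belongs to $\C$. The truth lemma holds, because a type containing $\Theta$ contains $\psi$ whenever it contains $\Diamond\psi$. So $\Lambda=\QC$.
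\end{proof}

\section{Conclusions and future work}\label{sec:concl}

\paragraph{Main contributions.} For a chain-canonical pair, and in particular for any set of propositional analytic inductive axioms, we have shown that the constant-domain logic of the frames has an axiomatization of bounded width only when it needs no quantified axiom beyond the Barcan formula. Every witness of incompleteness yields an explicit sequence of valid formulas which require unbounded width. For the equality-free one-premise rules of Section \ref{sec:refine}, we have given a sufficient and a necessary condition for completeness, which coincide in the presence of converse modalities.

\paragraph{Related work.} Tanaka and Ono \cite{TO} prove constant-domain completeness for universal frame conditions. The results of \cite{SS90,Cre95,Gasquet} establish the incompleteness of particular Hilbert systems. Within its scope, Corollary \ref{cor:dich} turns each such result into one about all systems of bounded width. The restriction to constant domains matters: with expanding domains, Shehtman \cite{She23} finds incomplete logics around quantified K5 which are completed by one axiom.

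That the frames of types of $\QL$ are frames for a canonical $L$ also underlies the metaframe completeness theorem of Skvortsov and Shehtman \cite{SS93}. The idea of making a defect invisible to few variables goes back to Monk \cite{Monk} and to Cai, F\"urer and Immerman \cite{CFI}. Stepwise constructions for density appear in \cite{Corsi,She18}, and the proof of the first item of Theorem \ref{thm:tree} belongs to that tradition. In the propositional setting, Kikot \cite{Kikot} proves a dichotomy for finite axiomatizability, governed by cycles, for conditions $\forall x\exists\ol y\,B$ with $B$ a conjunction of atoms.

\paragraph{Future prospects.} We do not know whether the dichotomy holds for all inductive formulas, whose correspondents need not be preserved by unions of chains. It also remains to find an exact counterpart of Theorem \ref{thm:tree} without converses, and for rules with several premises.

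\begin{thebibliography}{99}

\bibitem{CFI} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.

\bibitem{CK} C. C. Chang and H. J. Keisler. \emph{Model Theory}. Third edition, North-Holland, 1990.

\bibitem{Corsi} G. Corsi. Quantified modal logics of positive rational numbers and some related systems. \emph{Notre Dame Journal of Formal Logic} 34, 1993.

\bibitem{Cre95} M. J. Cresswell. Incompleteness and the Barcan formula. \emph{Journal of Philosophical Logic} 24, 1995.

\bibitem{Cre01} M. J. Cresswell. How to complete some modal predicate logics. In \emph{Advances in Modal Logic} 2, CSLI, 2001.

\bibitem{DGP} A. De Domenico, G. Greco and A. Palmigiano. Algorithmic correspondence and analytic rules. arXiv:2203.14147.

\bibitem{Fine} K. Fine. Some connections between elementary and modal logic. In \emph{Proceedings of the Third Scandinavian Logic Symposium}, North-Holland, 1975.

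\bibitem{GSS} D. Gabbay, V. Shehtman and D. Skvortsov. \emph{Quantification in Nonclassical Logic}, Volume 1. Elsevier, 2009.

\bibitem{Gasquet} O. Gasquet. A new incompleteness result in Kripke semantics. \emph{Fundamenta Informaticae} 24, 1995.

\bibitem{Gol} R. Goldblatt. Elementary generation and canonicity for varieties of Boolean algebras with operators. \emph{Algebra Universalis} 34, 1995.

\bibitem{GV} V. Goranko and D. Vakarelov. Elementary canonical formulae: extending Sahlqvist's theorem. \emph{Annals of Pure and Applied Logic} 141, 2006.

\bibitem{HC} G. E. Hughes and M. J. Cresswell. \emph{A New Introduction to Modal Logic}. Routledge, 1996.

\bibitem{Kikot} S. Kikot. A dichotomy for some elementarily generated modal logics. \emph{Studia Logica} 103, 2015.

\bibitem{Monk} J. D. Monk. Nonfinitizability of classes of representable cylindric algebras. \emph{Journal of Symbolic Logic} 34, 1969.

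\bibitem{Negri} S. Negri. Proof analysis in modal logic. \emph{Journal of Philosophical Logic} 34, 2005.

\bibitem{NvP} S. Negri and J. von Plato. \emph{Proof Analysis}. Cambridge University Press, 2011.

\bibitem{She18} V. Shehtman. On Kripke completeness of some modal predicate logics with the density axiom. In \emph{Advances in Modal Logic} 12, College Publications, 2018.

\bibitem{She23} V. Shehtman. On Kripke completeness of modal predicate logics around quantified K5. \emph{Annals of Pure and Applied Logic} 174, 103202, 2023.

\bibitem{SS90} V. Shehtman and D. Skvortsov. Semantics of non-classical first order predicate logics. In P. Petkov, editor, \emph{Mathematical Logic}, Plenum, 1990.

\bibitem{SS93} D. Skvortsov and V. Shehtman. Maximal Kripke-type semantics for modal and superintuitionistic predicate logics. \emph{Annals of Pure and Applied Logic} 63, 1993.

\bibitem{TO} Y. Tanaka and H. Ono. Rasiowa--Sikorski lemma and Kripke completeness of predicate and infinitary modal logics. In \emph{Advances in Modal Logic} 2, CSLI, 2001.

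\bibitem{Thomason} R. H. Thomason. Some completeness results for modal predicate calculi. In K. Lambert, editor, \emph{Philosophical Problems in Logic}, Reidel, 1970.

\end{thebibliography}

\end{document}
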